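\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathscr{H}}

\begin{document}

\title{Robust global stability of weighted homogeneous systems of nonzero degree with one delay:\\ An exact Lyapunov--Krasovskii--Razumikhin criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider systems with one constant delay and a continuous weighted homogeneous right-hand side of nonzero degree. We give a necessary and sufficient condition for global asymptotic stability that is robust to perturbations small relative to the norm of the state segment. No monotonicity is assumed. The condition is $\rho<1$, where $\rho$ is a spectral radius attached to a delay-free chain of differential equations. It holds if and only if there is a homogeneous function of finitely many delayed values of the solution that serves both as a Razumikhin function and as the leading term of a Lyapunov--Krasovskii functional. For positive degree, either the system is robustly globally asymptotically stable, or arbitrarily small perturbations of the above kind produce unbounded solutions. For negative degree, the same condition decides robust asymptotic stability of the origin. When $\rho<1$, we obtain a global estimate for the perturbed solutions, whose exponential phase can be given any rate below $h^{-1}\ln(1/\rho)$ and no rate above it, $h$ being the delay. Examples show that functions of the current state alone do not suffice, and that $\rho<1$ is not necessary for stability of the unperturbed system.
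\end{abstract}

\section{Introduction}

For a homogeneous ordinary differential equation, asymptotic stability is global, is robust, and is equivalent to the existence of a homogeneous Lyapunov function \cite{zubov,rosier}. A delay breaks this picture, because rescaling the state also rescales the delay \cite{eppr}.

The existing theory mostly concerns amplitudes at which the delay is short compared with the time scale of the system. Suppose that the delay-free system is asymptotically stable. For positive degree, the delay system is then locally asymptotically stable \cite{az}, and for negative degree its solutions approach a compact set \cite{zimenko}. Lyapunov--Krasovskii functionals for these results are constructed in \cite{za,ea,pam}. In particular, Portilla, Alexandrova and Mondi\'e \cite{pam} combine such a functional with the Razumikhin condition to estimate the solutions that start in a small ball.

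These results leave open when the restriction to a ball can be removed and, for negative degree, when the compact set reduces to the origin. Both questions concern amplitudes at which the delay is long. Sufficient conditions of Razumikhin type are available \cite{epr,eppr}, and an exact criterion is known for monotone systems \cite{fbj}. General converse theorems, surveyed in \cite{survey}, provide functionals with no finite-dimensional structure. To our knowledge, no finite-dimensional necessary and sufficient condition has been given for general homogeneous systems.

In this paper, we answer both questions in their robust form, for one constant delay and nonzero degree. We define a number $\rho$ that does not depend on the delay. Our main result, Theorem~\ref{th:main}, states that $\rho<1$ is equivalent to robust global asymptotic stability, to a finite homogeneous gain from additive inputs, and to the existence of a functional
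\begin{equation}\label{eq:functional}
v(\varphi)=V\bigl(\varphi(0),\varphi(-h),\dots,\varphi(-(N-1)h)\bigr)
+\int_{-Nh}^0\bigl(\mathrm w_1+(Nh+\theta)\mathrm w_2\bigr)\|\varphi(\theta)\|^{\gamma+\mu}d\theta
\end{equation}
whose decrease is expressed by a finite-dimensional inequality. Here $\mu$ is the degree of the system and $V$ is homogeneous of degree $\gamma$. The integral term has the form used in \cite{pam}, and $V$ can be chosen to be a Razumikhin function as well. For positive degree, robust boundedness of the solutions alone implies all these properties.

The closest earlier work is linear. Delay-independent stability of $\dot x=Ax+Bx(t-h)$ is governed by the spectral radius of $(i\omega I-A)^{-1}B$ \cite{chen}. Bliman \cite{bliman} proved that its strong form is equivalent to the existence of a quadratic functional of finitely many stacked delayed states, and we take the idea of stacking from him. The small-gain reading of the Razumikhin condition is due to Teel \cite{teel}, and nonconservative multi-step Razumikhin conditions for difference equations appear in \cite{gielen}. We also use the homogenizing integral of Rosier \cite{rosier}, and a comparison function that itself obeys the Razumikhin condition, an idea of Aleksandrov and Zhabko developed in \cite{pam}.

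Two devices replace the frequency domain. First, we let the degree of the Lyapunov function tend to infinity, which turns a gain in the supremum norm into a dissipation inequality with arbitrarily small loss. Second, we use slowly varying dilations to cut solutions of the chain into pulses that can be planted in the delay system.

Section~II introduces the chain and the number $\rho$. The functional is built in Section~III. Section~IV treats the case $\rho\ge1$, and Section~V contains the estimates and the criterion. Examples follow in Section~VI.

\textbf{Notation:} The weights are $r_1,\dots,r_n>0$, with minimum $r_-$ and maximum $r_+$. We write $\Lambda=\operatorname{diag}(r_i)$ and $\delta_\lambda=\operatorname{diag}(\lambda^{r_i})$. States and velocities are measured by the homogeneous norms
\[
\|x\|=\max_i|x_i|^{1/r_i},\qquad \|d\|_*=\max_i|d_i|^{1/(r_i+\mu)}.
\]
On $\R^{nN}$, the matrices $\Lambda$, $\delta_\lambda$ act blockwise and the norms are maxima over the blocks. A function $V$ is homogeneous of degree $\gamma$ if $V(\delta_\lambda Z)=\lambda^\gamma V(Z)$ for $\lambda>0$. The supremum of $\|z(s)\|$ over the domain of $z$ is $\|z\|_\infty$. Finally, $x_t(\theta)=x(t+\theta)$ and $\|\varphi\|_\HH=\max_{\theta\in[-h,0]}\|\varphi(\theta)\|$.

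\section{Preliminaries}

Consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t),x(t-h))+d(t),\qquad x_0=\varphi\in C([-h,0],\R^n),
\end{equation}
with a constant delay $h>0$ and a perturbation $d$. The following assumption is in force throughout.

\begin{assumption}\label{as}
The function $f$ is continuous, and $f(\delta_\lambda x,\delta_\lambda y)=\lambda^\mu\delta_\lambda f(x,y)$ for all $\lambda>0$, where $\mu\ne0$ and $\mu>-r_-$.
\end{assumption}

Hence $|f_i(x,y)|\le m\max\{\|x\|,\|y\|\}^{r_i+\mu}$ for some $m$. Solutions are continuous, and locally absolutely continuous for $t\ge0$. Uniqueness is not assumed: our statements concern all solutions, on their intervals of existence. We call $x$ an \emph{$(\varepsilon,D)$-solution} if
\begin{equation}\label{eq:pert}
\|d(t)\|_*\le\max\{\varepsilon\|x_t\|_\HH,\,D\}\quad\text{for almost all }t.
\end{equation}
The case $\varepsilon=0$ describes bounded inputs. The case $D=0$ covers small modelling errors of the same degree as $f$, including terms with time-varying or distributed delays not exceeding $h$.

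Define $(S_\lambda z)(s)=\delta_\lambda z(\lambda^\mu s)$. If $\dot z=f(z,u)+e$, then $S_\lambda z$ and $S_\lambda u$ satisfy the same equation, with an error whose norm $\|\cdot\|_*$ is multiplied by $\lambda$. We refer to this as \emph{scaling}.

For $d=0$, the functions $z_k(s)=x(s-kh)$ satisfy the \emph{chain}
\begin{equation}\label{eq:chain}
\dot z_k=f(z_k,z_{k+1}),\qquad k=0,1,2,\dots
\end{equation}
We study \eqref{eq:chain} on its own, with no other relation between the $z_k$. A solution is called bounded if $\sup_k\|z_k\|_\infty<\infty$. The first $N$ equations, with an arbitrary continuous input $z_N$, form the \emph{$N$-chain}
\[
\dot Z=F(Z,z_N),\qquad Z=(z_0,\dots,z_{N-1}).
\]
Let $g_N$ be the supremum of $\|z_0(0)\|$ over the bounded solutions of the $N$-chain on $(-\infty,0]$ with $\|z_N\|_\infty\le1$. We set
\[
\rho=\inf_{N\ge1}g_N^{1/N}\in[0,\infty].
\]

The first lemma is essentially the known input-to-state stability of homogeneous systems \cite{bernuau}.

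\begin{lemma}\label{lem:one}
If $\dot z=f(z,0)$ has a nonzero bounded solution on $(-\infty,0]$, then $\rho=\infty$. Otherwise there is $G\ge1$ such that, for every $M\ge0$, every solution of
\[
\dot z\in\operatorname{co}\{f(z,u)+e:\ \|u\|\le M,\ \|e\|_*\le M\}
\]
satisfies $\|z(t)\|\le G\max\{\|z(t_0)\|,M\}$ for $t\ge t_0$, and satisfies $\|z(t)\|\le GM$ if it is defined and bounded on $(-\infty,t]$. In this case $g_N\le G^N$, so $\rho<\infty$.
\end{lemma}

\begin{proof}
In the first case, shift and scale the given solution and take $z_k=0$ for $k\ge1$. This gives $g_N=\infty$ for all $N$.

In the second case, the origin of $\dot z=f(z,0)$ is stable. Indeed, otherwise scaling gives solutions $z^j$ on $[-t_j,0]$ with $\|z^j\|_\infty=\|z^j(0)\|=1$ and $z^j(-t_j)\to0$. Extend them to the left by constants. By the Arzel\`a--Ascoli theorem, a subsequence converges to a nonzero bounded solution on $(-\infty,0]$, which is excluded. The origin is also attractive, since every limit point of a bounded forward solution lies on a bounded solution defined on $\R$.

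By Rosier's theorem \cite{rosier}, a continuous homogeneous vector field with an asymptotically stable origin has a positive definite homogeneous $C^1$ Lyapunov function $V_0$ with negative definite derivative. Let $\gamma_0$ be its degree. Continuity on the unit sphere and homogeneity give $\eta>0$ such that
\[
\nabla V_0(z)\cdot(f(z,u)+e)\le-\eta\|z\|^{\gamma_0+\mu}\quad\text{if }\max\{\|u\|,\|e\|_*\}\le\eta\|z\|.
\]
This inequality passes to convex combinations. Put $\bar V=\max\{V_0(z):\|z\|\le M/\eta\}$. Then $V_0(z(t))\le\max\{V_0(z(t_0)),\bar V\}$. If $z$ is defined on $(-\infty,t]$ and $V_0(z(t))>\bar V$, then $V_0$ grows without bound in backward time. Both estimates follow. Applying the second one $N$ times gives $g_N\le G^N$.
\end{proof}

Let $\rho<\infty$. A bounded solution of the $N$-chain on $(-\infty,0]$ extends to a bounded solution on $\R$: put $z_N(s)=z_N(0)$ for $s>0$ and solve the equations successively, using Lemma~\ref{lem:one}. By shifting and scaling, bounded solutions on either interval satisfy
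\begin{equation}\label{eq:gain}
\|z_0\|_\infty\le g_N\|z_N\|_\infty.
\end{equation}
Therefore $g_{N+N'}\le g_Ng_{N'}$, and $\rho=\lim_{N\to\infty}g_N^{1/N}$.

\begin{lemma}\label{lem:liouville}
We have $\rho<1$ if and only if the chain \eqref{eq:chain} has no nonzero bounded solution on $(-\infty,0]$. If $1\le\rho<\infty$, it has a nonzero bounded solution on $\R$.
\end{lemma}

\begin{proof}
If $\rho<1$, then $g_N\to0$, and \eqref{eq:gain} applied to $z_k,\dots,z_{k+N}$ shows that bounded solutions vanish. If $\rho=\infty$, Lemma~\ref{lem:one} provides a nonzero bounded solution with $z_k=0$ for $k\ge1$.

It remains to prove $\rho<1$ when $\rho<\infty$ and there is no nonzero bounded solution on $\R$. In this case there is $L$ such that all bounded solutions of the $L$-chain on $\R$ satisfy
\[
\|z_0\|_\infty\le\tfrac12\max_{0\le k\le L}\|z_k\|_\infty.
\]
Otherwise, after scaling and shifting, we would have for each $L$ a solution bounded by $1$ with $\|z_0(0)\|>1/2$. A diagonal subsequence would converge to a nonzero bounded solution of \eqref{eq:chain} on $\R$.

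Now take a bounded solution of the $N$-chain on $\R$, with $N=jL$ and $\|z_N\|_\infty\le1$. For each $k\le N-L$ there is $l\in(k,k+L]$ with $\|z_k\|_\infty\le\frac12\|z_l\|_\infty$. Starting from $k=0$, at least $j$ such steps are needed to reach an index $l>N-L$, where $\|z_l\|_\infty\le G^L$. Hence $g_{jL}\le2^{-j}G^L$ and $\rho\le2^{-1/L}$.
\end{proof}

\section{The Functional Construction}

A \emph{candidate} is a positive definite $C^1$ function $V$ on $\R^{nN}$, for some $N$, that is homogeneous of some degree $\gamma>r_+$. We write $p=\gamma+\mu>0$ and look for a candidate that satisfies, for all $Z$ and $z_N$, the Halanay-type inequalities
\begin{equation}\label{eq:H}
V(Z)\ge\|z_0\|^\gamma,\qquad
\nabla V(Z)\cdot F(Z,z_N)\le-aV(Z)^{p/\gamma}+b\|z_N\|^p,
\end{equation}
where $a>0$ and $b\ge0$.

We use the following theorem of Teel and Praly \cite{tp}. Let $\mathcal F$ be an upper semicontinuous set-valued map on a Euclidean space, with nonempty compact convex values. Suppose that a compact set $\mathcal A$ is globally asymptotically stable for all solutions of $\dot Z\in\mathcal F(Z)$. Then there is a smooth function $W$, bounded above and below by $\mathcal K_\infty$ functions of the distance to $\mathcal A$, such that $\nabla W(Z)\cdot\zeta\le-W(Z)$ for all $\zeta\in\mathcal F(Z)$.

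\begin{theorem}\label{th:converse}
If a candidate satisfies \eqref{eq:H}, then $\rho^N\le(b/a)^{1/p}$. Conversely, for every real $q>\rho$ there is a candidate that satisfies \eqref{eq:H} with $(b/a)^{1/p}<q^N$.
\end{theorem}

\begin{proof}
Take a bounded solution of the $N$-chain on $(-\infty,0]$ with $\|z_N\|_\infty\le1$. If $aV(Z(0))^{p/\gamma}>b$, then $V$ grows without bound in backward time, which is impossible. So $\|z_0(0)\|^p\le b/a$, and $\rho^N\le g_N\le(b/a)^{1/p}$. The converse takes three steps.

\emph{Step 1: an attractor.} Choose $N\ge2$ such that $Gg_{N-1}<\vartheta:=q^N/2$, and consider
\[
\dot Z\in\operatorname{co}\{F(Z,u):\|u\|\le1\}.
\]
Only the last block is convexified. By Lemma~\ref{lem:one}, applied block by block, forward solutions starting in a bounded set are uniformly bounded, and bounded solutions on $\R$ satisfy $\|z_k\|_\infty\le G^{N-k}$. Let $\mathcal A$ be the set of values of the latter solutions. Locally uniform limits of solutions are solutions, so $\mathcal A$ is compact. It contains $0$. By \eqref{eq:gain} for the first $N-1$ equations, $\|z_0\|\le Gg_{N-1}<\vartheta$ on $\mathcal A$.

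The set $\mathcal A$ is forward invariant, by concatenation of solutions. It attracts bounded sets uniformly: if $Z^j(0)$ is bounded and $t_j\to\infty$, a subsequence of $Z^j(t_j+\cdot)$ converges to a bounded solution on $\R$. It is also stable. Otherwise there are solutions with $Z^j(0)\to\mathcal A$ and $Z^j(t_j)$ bounded away from $\mathcal A$. Uniform attraction forces $t_j$ to be bounded, and a limit solution contradicts forward invariance.

Thus the theorem of Teel and Praly provides $W$. After multiplying $W$ by a large constant, we have $\|z_0\|\le\vartheta$ on $\{W\le2\}$. Fix $0<c_0<c_1$ such that $W<1$ for $\|Z\|\le c_0$ and $W>2$ for $\|Z\|\ge c_1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\Psi=\chi\circ W$ and $H=\chi'\circ W\ge0$. Then $\nabla\Psi=H\nabla W$, and $H$ is supported in $\{c_0\le\|Z\|\le c_1\}$. Hence there are $K_1,K_2>0$ such that, for all $Z$ and $u$,
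\begin{align}
\nabla\Psi(Z)\cdot F(Z,u)&\le-H(Z)+K_1\|u\|^{r_++\mu}\,\mathbf 1_{\{\|u\|>1\}},\label{eq:psi1}\\
\nabla\Psi(Z)\cdot\Lambda Z&\le K_2H(Z).\label{eq:psi2}
\end{align}
It is essential that all these objects are fixed before $\gamma$ is chosen.

\emph{Step 2: homogenization.} For $\gamma\ge r_++1$, define
\[
\Phi(Z)=\gamma\int_0^\infty\Psi(\delta_\lambda Z)\lambda^{-\gamma-1}d\lambda.
\]
This function is homogeneous of degree $\gamma$ and smooth away from the origin. It is $C^1$ everywhere because $\gamma>r_+$. Since $0\le\Psi\le1$, the location of the sets $\{\Psi=0\}$ and $\{\Psi=1\}$ gives
\begin{equation}\label{eq:phi}
\max\{\|z_0\|/\vartheta,\ \|Z\|/c_1\}\le\Phi(Z)^{1/\gamma}\le\|Z\|/c_0.
\end{equation}
Using $\delta_\lambda F(Z,u)=\lambda^{-\mu}F(\delta_\lambda Z,\delta_\lambda u)$ and \eqref{eq:psi1}, we get
\begin{equation}\label{eq:dphi}
\frac1\gamma\nabla\Phi(Z)\cdot F(Z,u)\le-\int_0^\infty H(\delta_\lambda Z)\lambda^{-p-1}d\lambda+\frac{K_1}{\gamma-r_+}\|u\|^p.
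\end{equation}
Integration by parts and \eqref{eq:psi2} yield
\[
\Phi(Z)=\int_0^\infty\bigl(\nabla\Psi(\delta_\lambda Z)\cdot\Lambda\delta_\lambda Z\bigr)\lambda^{-\gamma-1}d\lambda
\le K_2\int_0^\infty H(\delta_\lambda Z)\lambda^{-\gamma-1}d\lambda.
\]
Wherever $H(\delta_\lambda Z)\ne0$, the bounds \eqref{eq:phi} give $c_0/c_1\le\lambda\Phi(Z)^{1/\gamma}\le c_1/c_0$, and hence $\lambda^{-\mu}\ge(c_0/c_1)^{|\mu|}\Phi(Z)^{\mu/\gamma}$. The integral in \eqref{eq:dphi} is therefore at least $K_3\Phi(Z)^{p/\gamma}$, where $K_3=(c_0/c_1)^{|\mu|}/K_2$.

\emph{Step 3: large degree.} The function $V=\vartheta^\gamma\Phi$ satisfies \eqref{eq:H} with $a=\gamma K_3\vartheta^{\gamma-p}$ and $b=\gamma K_1\vartheta^\gamma$. As $\gamma\to\infty$,
\[
(b/a)^{1/p}=(K_1/K_3)^{1/p}\,\vartheta\to\vartheta<q^N.\qedhere
\]
\end{proof}

We now separate the Krasovskii and Razumikhin forms of \eqref{eq:H}. Write $Z_k=(z_k,\dots,z_{k+N-1})$.

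\begin{corollary}\label{cor}
The condition $\rho<1$ is equivalent to each of the following.
\begin{enumerate}
\item[(i)] Some candidate satisfies \eqref{eq:H} with $b<a$.
\item[(ii)] Some candidate satisfies $\nabla V(Z_0)\cdot F(Z_0,z_N)\le-\mathrm w\|z_0\|^p+b\|z_N\|^p$, where $\mathrm w>b\ge0$.
\item[(iii)] Some candidate satisfies $\nabla V(Z_0)\cdot F(Z_0,z_N)\le-cV(Z_0)^{p/\gamma}$ whenever $V(Z_N)\le\alpha V(Z_0)$, where $\alpha>1$ and $c>0$.
\end{enumerate}
A candidate that satisfies (i) also satisfies (ii) and (iii).
\end{corollary}

\begin{proof}
By Theorem~\ref{th:converse}, (i) is equivalent to $\rho<1$. It implies (ii) with $\mathrm w=a$, and (iii) with any $\alpha>1$ such that $b\alpha^{p/\gamma}<a$. For the remaining implications, take a bounded solution of \eqref{eq:chain} on $(-\infty,0]$. By Lemma~\ref{lem:liouville}, it suffices to show that it vanishes.

Under (ii), choose $\theta\in(0,1)$ with $\theta^N\mathrm w>b$. The bounded function $E=\sum_k\theta^kV(Z_k)$ satisfies
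\[
\dot E\le-(\mathrm w-b\theta^{-N})\sum_k\theta^k\|z_k\|^p.
\]
So the last sum tends to zero along some sequence $s_j\to-\infty$, and $E(s_j)\to0$ by dominated convergence. As $E$ is nonnegative and nonincreasing, $E\equiv0$.

Under (iii), suppose that $M=\sup_{k,s}V(Z_k(s))>0$, and pick $k,s$ with $V(Z_k(s))>M/\alpha$. In backward time, $V(Z_k)$ then grows at a rate bounded away from zero, which contradicts boundedness.
\end{proof}

Given (ii), choose $\mathrm w_1>b$ and $\mathrm w_2>0$ with $\mathrm w_0=\mathrm w-\mathrm w_1-Nh\mathrm w_2>0$. Evaluate the functional \eqref{eq:functional} on the history of length $Nh$ of an unperturbed solution. For $t\ge Nh$,
\[
\frac{dv}{dt}\le-\mathrm w_0\|x(t)\|^p-(\mathrm w_1-b)\|x(t-Nh)\|^p-\mathrm w_2\int_{-Nh}^0\|x(t+\theta)\|^pd\theta,
\]
with no restriction on the size of the solution.

\section{Obstructions to Robust Attraction}

We turn to the case $\rho\ge1$. By Lemmas~\ref{lem:one} and~\ref{lem:liouville}, after shifting and scaling, the chain has a solution such that
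\begin{equation}\label{eq:witness}
z_0\text{ is defined on }(-\infty,0],\quad z_k\text{ is defined on }\R\text{ for }k\ge1,\quad \sup_k\|z_k\|_\infty\le1,\quad z_0(0)\ne0.
\end{equation}
Its components need not be shifts of one function, so it does not directly give a solution of \eqref{eq:sys}. We localize it, first in time and then in the index $k$.

\subsection{Construction of Pulses}

For a positive locally Lipschitz function $\lambda(t)$, define
\begin{equation}\label{eq:mod}
\tilde z(t)=\delta_{\lambda(t)}\,z\Bigl(\int_0^t\lambda(s)^\mu ds\Bigr).
\end{equation}
If $\dot z=f(z,u)$ and $u$ is transformed in the same way, homogeneity gives
\begin{equation}\label{eq:moderr}
\dot{\tilde z}=f(\tilde z,\tilde u)+(\dot\lambda/\lambda)\Lambda\tilde z.
\end{equation}

\begin{lemma}\label{lem:cut}
Let $(z_k)$ be a bounded solution of an $N$-chain on $\R$, or a solution as in \eqref{eq:witness}. For every $\eta>0$ there are $T>0$ and continuous functions $\xi_k$, with the same domains as $z_k$, such that:
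\begin{enumerate}
\item[(i)] $\xi_k(t)=0$ for $|t|\ge T$, $\xi_k(0)=z_k(0)$, and $\|\xi_k\|_\infty\le\|z_k\|_\infty$;
\item[(ii)] for each equation of the chain, $\xi_k$ is Lipschitz with a constant independent of $k$, and $e_k=\dot\xi_k-f(\xi_k,\xi_{k+1})$ satisfies $\|e_k(t)\|_*\le\eta$;
\item[(iii)] if $\mu<0$ and \eqref{eq:witness} holds, then $\|e_k(t)\|_*\le\eta\|\xi_k(t)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\max\{1/r_-,1/|\mu|\}$. Apply \eqref{eq:mod} on $(-T,T)$ with $\lambda(t)=(1-|t|/T)^\ell$, and extend the results by zero. This gives (i). Since $|\dot\lambda/\lambda|=(\ell/T)\lambda^{-1/\ell}$ and $r_i\ge1/\ell$, the components of the error satisfy
\[
|e_{k,i}|\le\frac{\ell r_i}{T}\lambda^{-1/\ell}\|\xi_k\|^{r_i}\le\frac{\ell r_i}{T}\|z_k\|_\infty^{r_i}.
\]
This gives (ii) for large $T$. In case (iii), we have $\ell=1/|\mu|$ and $\|\xi_k\|\le\lambda$. Thus $\lambda^{-1/\ell}=\lambda^\mu\le\|\xi_k\|^\mu$ wherever $\xi_k\ne0$, and $|e_{k,i}|\le(\ell r_i/T)\|\xi_k\|^{r_i+\mu}$.
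\end{proof}

\begin{lemma}\label{lem:pulse}
Let $\rho\ge1$ and $\eta>0$. There are $N$, $T$, and Lipschitz functions $P_0$ on $(-\infty,0]$ and $P_k$ on $\R$, $k\ge1$, all vanishing for $|t|\ge T$, such that
\[
\|P_0(0)\|=1,\qquad P_k\equiv0\ \text{ for }k\ge N,\qquad \|\dot P_k-f(P_k,P_{k+1})\|_*\le\eta\ \text{ for all }k.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cut} to \eqref{eq:witness}, with $\eta/2$ in place of $\eta$. The functions $\xi_k$ have a common bound and Lipschitz constant, and are supported in a common interval. Hence $S_\theta\xi_k\to\xi_k$ as $\theta\to1$, uniformly in $k$ and $t$. By uniform continuity of $f$ on bounded sets, we can fix $\theta<1$ such that
\[
\|\dot\xi_k-f(\xi_k,S_\theta\xi_{k+1})\|_*\le\eta\quad\text{for all }k.
\]
Put $P_k=S_{\theta^k}\xi_k$ for $k<N$, and $P_k=0$ for $k\ge N$. By scaling, the error in equation $k<N-1$ is at most $\theta^k\eta$. The error in equation $N-1$ is at most $\theta^{N-1}\operatorname{ess\,sup}_{k,t}\|\dot\xi_k-f(\xi_k,0)\|_*$, which is below $\eta$ for large $N$. Finally, scale all functions by $1/\|z_0(0)\|$ and enlarge $T$. This multiplies the errors by a constant independent of $\eta$, and $\eta$ was arbitrary.
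\end{proof}

\subsection{Destabilizing Perturbations}

\begin{theorem}\label{th:unstable}
Let $\rho\ge1$. For every $h>0$ and $\varepsilon>0$, the following hold.
\begin{enumerate}
\item[(i)] For some $D>0$, there is a $(0,D)$-solution with $\varphi=0$ and $\|x\|_\infty\ge D/\varepsilon$.
\item[(ii)] If $\mu<0$, the trivial solution is not locally asymptotically stable in the class of solutions with $\|d(t)\|_*\le\varepsilon\|x(t)\|$.
\item[(iii)] If $\mu>0$, there is an unbounded $(\varepsilon,0)$-solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use Lemma~\ref{lem:pulse} with $\eta=\varepsilon$. Since $\mu\ne0$, there is $\lambda>0$ with $T\lambda^{-\mu}<h/2$. On $[-h,Nh]$, put
\[
x(t)=(S_\lambda P_k)(t-(N-k)h)\quad\text{for }|t-(N-k)h|\le h/2.
\]
This is a $(0,\lambda\varepsilon)$-solution with $\varphi=0$ and $\|x(Nh)\|=\lambda$.

(ii) Apply Lemma~\ref{lem:cut} to \eqref{eq:witness} with $\eta=\varepsilon$. For every small $\lambda>0$ we have $T\lambda^{-\mu}<h/2$. The formula
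\[
x(t)=(S_\lambda\xi_k)(t+kh)\quad\text{for }|t+kh|\le h/2,\ t\le0,
\]
then defines a solution on $(-\infty,0]$ with $\|d(t)\|_*\le\varepsilon\|x(t)\|$, $\|x\|_\infty\le\lambda$ and $x(0)\ne0$. If the trivial solution is stable in this class, then $\inf_{t\le0}\|x_t\|_\HH>0$. A subsequence of the shifts $x(\cdot-j)$ converges locally uniformly on $\R$. The limit belongs to the same class, because the set of admissible velocities is compact, convex and continuous in $(x(t),x(t-h))$. It is bounded by $\lambda$ and does not tend to zero. So stability excludes local attractivity.

(iii) \emph{The case $\rho=\infty$.} By Lemma~\ref{lem:one}, $\dot z=f(z,0)$ has a bounded solution on $(-\infty,0]$ with $z(0)\ne0$. On the largest interval ending at $0$ on which $z\ne0$, introduce the time $\tau=\int_0^s\|z\|^\mu$. We obtain a solution $\zeta$ of
\[
\zeta'=f_0(\zeta):=\|\zeta\|^{-\mu}f(\zeta,0).
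\]
Dilations map solutions of this equation to solutions, and $\ln\|\zeta\|$ is Lipschitz with constant $m/r_-$. If $\tau$ were bounded below, then $\|z\|$ would be bounded away from zero. The interval would then be $(-\infty,0]$, forcing $\tau\to-\infty$. Hence $\zeta$ is defined and bounded on $(-\infty,0]$.

Fix $\eta>0$, and let $\tau_j$ minimize $e^{\eta\tau}\|\zeta(\tau)\|$ on $[-j,0]$. Then $\tau_j\to-\infty$. The solutions $\delta_{1/\|\zeta(\tau_j)\|}\zeta(\tau_j+\tau)$ have norm $1$ at $\tau=0$ and norm at least $e^{-\eta\tau}$ on $[0,-\tau_j]$. A subsequence converges to a solution $\zeta_\infty$ with the same lower bound on $[0,\infty)$. The function $w=\delta_{e^{2\eta\tau}}\zeta_\infty$ satisfies $w'=f_0(w)+2\eta\Lambda w$ and $\|w\|\ge e^{\eta\tau}$. In the time $t=\int_0^\tau\|w\|^{-\mu}$, it solves
\[
\dot w=f(w,0)+2\eta\|w\|^\mu\Lambda w
\]
and escapes to infinity in finite time. After scaling, this happens before time $h/2$. Take $\varphi$ vanishing on $[-h,-h/2]$ with $\varphi(0)=w(0)$. For small $\eta$, we obtain an unbounded $(\varepsilon,0)$-solution.

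\emph{The case $1\le\rho<\infty$.} We start a new, slightly larger pulse in each delay interval. The peaks of the earlier pulses keep $\|x_t\|_\HH$ large enough to allow the perturbations that create the later ones.

Use Lemma~\ref{lem:pulse} with $\eta=\varepsilon/4$. Let $\beta=2^{1/N}$ and $A_j=A\beta^j$ for $j\ge0$, where $A$ will be large. Put
\[
s_j=TA_j^{-\mu}+2T\sum_{l>j}A_l^{-\mu},\qquad I_j=[s_j-TA_j^{-\mu},\,s_j+TA_j^{-\mu}].
\]
The interval $I_{j+1}$ adjoins $I_j$ on the left, and these intervals accumulate at $0$. For large $A$, they lie in $(0,h/2]$.

Set $w_{-1}=0$, and define $w_k$ on $[0,h]$ for $k\ge0$ as follows. Let $w_k(0)=0$ and
\[
w_k(s)=(S_{A_j}P_{j-k})(s-s_j)\quad\text{for }s\in I_j\cap(0,s_k],\ j\ge k.
\]
On $[s_k,h]$, continue $w_k$ as a solution of $\dot w_k=f(w_k,w_{k-1})$, which is possible by Lemma~\ref{lem:one}. The function $w_k$ is Lipschitz and $\|w_k(s_k)\|=A_k$. Both $w_k$ and $w_{k-1}$ vanish on $I_j$ for $j\ge k+N$, while $A_j\le2A_k$ for $j<k+N$. Hence, for $k\ge1$,
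\begin{equation}\label{eq:werr}
\|\dot w_k-f(w_k,w_{k-1})\|_*\le2\eta A_k\le\varepsilon A_{k-1}\quad\text{on }[0,s_k].
\end{equation}
Lemma~\ref{lem:one} and induction on $k$ give
\begin{equation}\label{eq:wbound}
\|w_k\|_\infty\le AK^{k+1},\qquad K=2G\max_l\|P_l\|_\infty.
\end{equation}

To join the functions $w_k$, we bring each of them to zero at $s=h$. Choose $\ell\ge1/r_-$ with $K^{1/\ell}\le\beta^\mu$. This choice does not depend on $A$. Apply \eqref{eq:mod} on $[0,h)$ with $\lambda(s)=\min\{1,(2-2s/h)^\ell\}$, which changes nothing on $[0,h/2]$, and put
\[
x((k-1)h+s)=\tilde w_k(s),\qquad k\ge0,\quad 0\le s<h.
\]
The function $x$ is continuous on $[-h,\infty)$. It is unbounded, since $\|x((k-1)h+s_k)\|=A_k$.

It remains to check \eqref{eq:pert}. Let $t=(k-1)h+s$ with $k\ge1$, and let $M=\|x_t\|_\HH$. The interval $[t-h,t]$ contains $(k-1)h+s_k$ if $s\ge s_k$, and contains $(k-2)h+s_{k-1}$ otherwise. Thus $M\ge A_{k-1}\ge A$. For $s\le h/2$, inequality \eqref{eq:werr} and the definition of $w_k$ give $\|d(t)\|_*\le\varepsilon M$.

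For $s>h/2$, the only error is the last term of \eqref{eq:moderr}, where $|\dot\lambda/\lambda|=(2\ell/h)\lambda^{-1/\ell}$. By \eqref{eq:wbound}, $\|x(t)\|\le\min\{M,\lambda AK^{k+1}\}$. Therefore
\begin{align*}
|d_i(t)|&\le\frac{2\ell r_i}{h}\,\lambda^{-1/\ell}M^{r_i-1/\ell}\bigl(\lambda AK^{k+1}\bigr)^{1/\ell}\\
&\le\frac{2\ell r_i}{h}\,M^{r_i}\beta^{\mu(k+1)}
\le\frac{2\ell r_i}{h}\Bigl(\frac4A\Bigr)^\mu M^{r_i+\mu}.
\end{align*}
For large $A$, this is at most $(\varepsilon M)^{r_i+\mu}$ for all $i$ and $k$. So $x$ is locally Lipschitz for $t\ge0$ and is an $(\varepsilon,0)$-solution.
\end{proof}

\section{Estimates for the Solutions and the Criterion}

\subsection{A Global Estimate}

For $q\in(0,1)$ and $C,c>0$, consider the comparison problem
\begin{equation}\label{eq:comp}
\dot y=-\min\{\omega y,\,cy^{1+\mu}\},\qquad y(0)=C\|\varphi\|_\HH,\qquad\omega=\frac1h\ln\frac1q,
\end{equation}
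with $y\equiv0$ if $\varphi=0$.

\begin{theorem}\label{th:est}
Let $\rho<q<1$. There are $C,c,\varepsilon>0$, independent of $h$ and $D$, such that every $(\varepsilon,D)$-solution satisfies
\begin{equation}\label{eq:est}
\|x(t)\|\le\max\{y(t),\,CD\},\qquad t\ge0.
\end{equation}
Conversely, suppose that for some $h,C,c>0$ and $q\in(0,1)$, estimate \eqref{eq:est} holds for all $D\ge0$ and all $(0,D)$-solutions. Then $\rho\le q$.
\end{theorem}

\begin{proof}
Take $V$ from Theorem~\ref{th:converse} and put $U=V^{1/\gamma}$. Then $\|z_0\|\le U(Z)\le K_0\|Z\|$ for some $K_0\ge1$. Choose $\alpha>q^{-N}$ with $b\alpha^p<a$. By \eqref{eq:H}, compactness of $\{U=1\}$ and homogeneity, there are $\eta,c>0$ such that, for $Z\ne0$,
\begin{equation}\label{eq:raz}
\|u\|\le\alpha U(Z),\quad\|e\|_*\le\eta U(Z)\quad\Longrightarrow\quad
\nabla U(Z)\cdot(F(Z,u)+e)\le-2cU(Z)^{1+\mu}.
\end{equation}
Fix $0<\varepsilon<\min\{1/G,\eta/\alpha\}$ and $C>\max\{K_0G^Nq^{-N},\alpha/\eta\}$. None of these constants involves $h$ or $D$.

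Let $X(t)=\max_{-h\le s\le t}\|x(s)\|$ and $M_0=\max\{\|\varphi\|_\HH,D\}$. For $t\in[jh,(j+1)h]$, Lemma~\ref{lem:one} gives
\[
X(t)\le G\max\{X(jh),\,\varepsilon X(t),\,D\}.
\]
Since $\varepsilon G<1$, it follows that $X(t)\le G^jM_0$ for $t\le jh$. If $M_0=0$, then $x\equiv0$, so assume $M_0>0$.

The function $Y=\max\{y,CD\}$ is positive and nonincreasing. It satisfies
\[
Y(0)=CM_0,\qquad Y(t+Nh)\ge q^NY(t),\qquad \dot Y\ge-cY^{1+\mu}\ \text{ a.e.}
\]
Write $U(t)$ for the value of $U$ at $Z(t)=(x(t),\dots,x(t-(N-1)h))$. By the choice of $C$, we have $\|x\|<Y$ on $[0,Nh]$ and $U(Nh)<Y(Nh)$.

Suppose that $U(t_1)=Y(t_1)$ for a first time $t_1>Nh$. Then $\|x\|\le Y$ on $[0,t_1]$. For $t<t_1$ close to $t_1$,
\[
\max_{t-Nh\le s\le t}\|x(s)\|\le q^{-N}Y(t)\le\alpha U(t),\qquad D\le Y(t)/C\le\eta U(t).
\]
Moreover, $\dot Z=F(Z,x(t-Nh))+e$, where $e=(d(t),\dots,d(t-(N-1)h))$. By \eqref{eq:pert}, $\|e\|_*\le\max\{\varepsilon\alpha U,D\}\le\eta U$. So \eqref{eq:raz} gives
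\[
\dot U\le-2cU^{1+\mu}<-cY^{1+\mu}\le\dot Y
\]
for almost all $t<t_1$ close enough to $t_1$. Thus the negative function $U-Y$ decreases there and cannot vanish at $t_1$. This contradiction proves \eqref{eq:est}.

For the converse, Theorem~\ref{th:unstable}(i) first shows that $\rho<1$. Take a solution admitted in the definition of $g_N$, extend it to $\R$, and apply Lemma~\ref{lem:cut}. Choose $\lambda>0$ with $\lambda^\mu$ so large that $T\lambda^{-\mu}<h/2$ and the solution of the comparison equation with initial value $C\lambda$ equals $C\lambda q^{t/h}$ on $[0,Nh]$. For $k=0,\dots,N$, put
\[
x(t)=(S_\lambda\xi_k)\bigl(t-(N-k-\tfrac12)h\bigr)\quad\text{on }[(N-k-1)h,\,(N-k)h].
\]
This is a $(0,\lambda\eta)$-solution with $\|\varphi\|_\HH\le\lambda$. At $t=(N-\frac12)h$, estimate \eqref{eq:est} gives $\|z_0(0)\|\le C\max\{q^{N-1/2},\eta\}$. As $\eta$ is arbitrary, $g_N\le Cq^{N-1/2}$ for every $N$, and hence $\rho\le q$.
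\end{proof}

\begin{remark}
For $\mu>0$ and $\varphi\ne0$, let $y_*=\min\{y(0),(\omega/c)^{1/\mu}\}$ and $t_*=\omega^{-1}\ln(y(0)/y_*)$. Then
\[
y(t)=C\|\varphi\|_\HH\,q^{t/h}\ \text{ for }t\le t_*,\qquad
y(t)=\frac{y_*}{\bigl(1+c\mu y_*^\mu(t-t_*)\bigr)^{1/\mu}}\ \text{ for }t\ge t_*.
\]
For small initial functions, $t_*=0$ and the bound has the form found in \cite{pam}. For $\mu<0$, the exponential phase comes last: $y^{|\mu|}$ decreases linearly while it exceeds $c/\omega$, and $y$ then decays like $q^{t/h}$.
\end{remark}

\subsection{The Criterion}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold, and fix $h>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\rho<1$.
\item[(b)] The chain \eqref{eq:chain} has no nonzero bounded solution on $(-\infty,0]$.
\item[(c)] Some candidate satisfies one of the conditions of Corollary~\ref{cor}; equivalently, some candidate satisfies all three.
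\item[(d)] There are $\varepsilon>0$ and $\psi\in\mathcal{KL}$ such that all $(\varepsilon,0)$-solutions satisfy $\|x(t)\|\le\psi(\|\varphi\|_\HH,t)$.
\item[(e)] There is $C$ such that, for every $D\ge0$, all $(0,D)$-solutions with $\varphi=0$ satisfy $\|x(t)\|\le CD$.
\item[(f)] If $\mu>0$: for some $\varepsilon>0$, every $(\varepsilon,0)$-solution is bounded. If $\mu<0$: for some $\varepsilon>0$, the trivial solution is locally asymptotically stable in the class of solutions with $\|d(t)\|_*\le\varepsilon\|x(t)\|$.
\end{enumerate}
If these statements hold for one delay, they hold for every delay, with a margin $\varepsilon$ and a gain $C$ independent of the delay.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:liouville} and Corollary~\ref{cor} give the equivalence of (a), (b) and (c). By Theorem~\ref{th:est}, (a) implies (d), (e) and the last assertion. Clearly, (d) implies (f). By Theorem~\ref{th:unstable}, each of (e) and (f) implies (a).
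\end{proof}

\section{Illustrative Examples}

In this section, $y$ stands for the delayed argument of $f$.

\subsection{The Genetic Network}

The example of \cite{pam}, extended from the positive quadrant to $\R^2$, is
\[
f_1=-\kappa_1x_1|x_1|+\lambda_1y_2,\qquad f_2=-\kappa_2x_2|x_2|^{1/2}+\lambda_2x_2y_1,
\]
with positive parameters, $r=(1,2)$ and $\mu=1$. A bounded solution of $\dot x=f(x,y)$ on $(-\infty,0]$ satisfies
\[
\sup|x_1|\le(\lambda_1/\kappa_1)^{1/2}\sup|y_2|^{1/2},\qquad
\sup|x_2|^{1/2}\le(\lambda_2/\kappa_2)\sup|y_1|,
\]
with equality for positive constant solutions. Hence
\[
\rho=\Bigl(\frac{\lambda_1\lambda_2^2}{\kappa_1\kappa_2^2}\Bigr)^{1/4}.
\]
For the values $(\kappa_1,\kappa_2,\lambda_1,\lambda_2)=(9,18,0.25,0.5)$ used in \cite{pam}, we get $\rho=6^{-3/2}\approx0.068$. Thus \eqref{eq:est} holds with $q=0.07$ for all initial functions and all delays. Global stability of the unperturbed system on the quadrant also follows from monotonicity \cite{fbj}.

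\subsection{A System That Requires Delayed Values}

Let $r=(1,1,1)$, $\mu=2$, $0<\kappa<1/16$, and
\[
f_1=\kappa(y_3^3-x_1^3),\qquad f_2=(y_1-x_2)^3,\qquad f_3=8|y_1-x_2|^3-x_3^3.
\]
Take a bounded solution of the chain on $(-\infty,0]$, and let $m_k=\sup|z_{k,3}|$. Then $|z_{k+1,1}|\le m_{k+2}$ and $|\dot z_{k+1,1}|\le2\kappa m_{k+2}^3$. The difference $e=z_{k+1,1}-z_{k,2}$ satisfies $\dot e=\dot z_{k+1,1}-e^3$, so $|e|^3\le2\kappa m_{k+2}^3$. The third equation gives $m_k^3\le16\kappa m_{k+2}^3$. Therefore every $m_k$ is zero, and the solution vanishes. By Theorem~\ref{th:main}, the system is robustly globally asymptotically stable for every delay.

The two classical delay-independent tests fail here, even with nonhomogeneous functions. For $P=(1,0,0)$ and $Q=(0,\frac12,1)$, we have
\[
f(P,Q)=0,\qquad f(Q,P)+f(Q,0)=0.
\]
Suppose that a positive definite $C^1$ function $V$ satisfies $\nabla V(x)\cdot f(x,y)<0$ whenever $x\ne0$ and $V(y)\le V(x)$. The first identity forces $V(Q)>V(P)$. Then $\nabla V(Q)\cdot f(Q,P)$ and $\nabla V(Q)\cdot f(Q,0)$ are both negative, which contradicts the second identity.

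Suppose instead that $V(x(t))+\int_{t-h}^tW(x(s))ds$, with $W\ge0$ and $W(0)=0$, satisfies $\nabla V(x)\cdot f(x,y)+W(x)-W(y)<0$ for all $x\ne0$ and all $y$. The two identities give $W(P)<W(Q)$ and $2W(Q)<W(P)$, which is impossible.

\subsection{The Role of the Perturbations}

Let $n=1$, $r_1=\mu=1$, and
\[
f(x,y)=-x|x|+\tfrac14y^2+2\operatorname{sign}(x)\max\{0,-xy\}.
\]
We have $f(1,-b_1)=f(-1,b_2)=0$ for $b_1=2\sqrt5-4$ and $b_2=4-2\sqrt3$, both in $(0,1)$. So the constants $1,-b_1,b_1b_2,-b_1^2b_2,\dots$ form a bounded solution of the chain, and $\rho\ge1$.

Now admit only perturbations with $|d|\le(x^2+y^2)/4$, which include $d=0$. For $x<0$ we have $\dot x\ge-2|x||y|$. By Gronwall's inequality, a solution that is nonnegative at some $t\ge0$ stays nonnegative. The last term of $f$ therefore acts only on $[0,h]$ and on at most one more interval of length $h$. On each of them, the maximum of $|x|$ grows by at most a fixed factor, because $|x|$ decreases when $|x|>3|y|$. At all other times,
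\[
\frac{d|x|}{dt}\le-\tfrac34x^2+\tfrac12y^2,
\]
and the Razumikhin theorem gives global asymptotic stability. Thus $\rho<1$ is not necessary for stability of the unperturbed system. Moreover, for $\mu>0$, the norm $\|x_t\|_\HH$ in the perturbation class of Theorem~\ref{th:main} cannot be replaced by $\max\{\|x(t)\|,\|x(t-h)\|\}$.

\section{Conclusion}

For weighted homogeneous systems of nonzero degree with one constant delay, the number $\rho$ decides robust global asymptotic stability in the sense of \eqref{eq:pert} and determines the best exponential rate in \eqref{eq:est}. The Krasovskii and Razumikhin conditions both become necessary and sufficient once finitely many delayed values are admitted. The proof gives no a priori bound on the number of these values or on the degree of the Lyapunov function. Such bounds, and the case of several incommensurate delays, are left open.

\end{document}
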